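# Limits on compact formulations of the weak affine relaxation for choice network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak affine relaxation ($wAR$) of Kunnumkal and Talluri tightens the choice deterministic linear program ($CDLP$) under the multinomial logit (MNL) model. With stationary demand, the size of $CDLP$ does not depend on the number of periods $\tau$, while the size of $wAR$ is proportional to $\tau$. We show that no reformulation removes this dependence. For every $\delta>0$, we construct stationary single-segment instances with $\mathrm{polylog}(\tau)$ products for which any linear program that gives the $wAR$ bound for all fares, with the fares in its objective, has at least $\tau^{1-\delta}$ inequalities. This remains true if a relative error of $\tau^{-C}$ is allowed, for an absolute constant $C$. Computing the bound to this accuracy is #P-hard when $\tau$ is written in binary. At any fixed accuracy, in contrast, a bounded number of aggregated periods is enough under stationary demand. To show this we prove that the optimal marginal values vary mainly near the end of the horizon. Finally, we show that the hierarchical affine relaxation, which was proposed as a polynomial-time improvement of $wAR$, is NP-hard with two resources and nonstationary demand.

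## 1 Introduction

In choice network revenue management, a firm repeatedly selects a set of products to offer, and each sale uses up some of its perishable resources. The dynamic program for this problem is too large to solve, so controls and performance benchmarks are derived from linear programs (LPs) that bound its value.

The standard bound is $CDLP$, due to Gallego, Iyengar, Phillips, and Dubey [5] and Liu and van Ryzin [11]. The affine relaxation ($AF$) of Zhang and Adelman [21] is tighter, but Kunnumkal and Talluri [8] prove that separating its constraints is NP-hard even for one MNL segment. They introduce $wAR$, which lies between the two bounds and can be written explicitly as an LP.

There is a difference in how compact the two tractable bounds are. Under stationary demand, the sales-based form of $CDLP$ (Gallego, Ratliff, and Shebalov [6]) needs one variable per product. The formulation of $wAR$ needs one per product and period, although all periods have the same data. The experiments in [8] suggest that most of these variables are redundant, since the marginal values of capacity stay nearly constant for most of the horizon. This raises the question of whether $wAR$ can be made as compact as $CDLP$.

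We obtain the following results.

1. The formulation in [8] has nearly the smallest possible size in the worst case. There are stationary single-segment instances with $\mathrm{polylog}(\tau)$ products and resources on which every LP for $wAR$ needs $\tau^{1-\delta}$ inequalities, even at relative accuracy $\tau^{-C}$ (Proposition 1). The LP may use any variables and may depend arbitrarily on all data except the fares. The lower bound is exponential in a power of the input length.

2. Computing the $wAR$ bound is #P-hard for stationary single-segment instances with $\tau$ written in binary (Proposition 2). On the same input, $CDLP$ is solvable in polynomial time.

3. Under stationary demand, the first $t$ periods account for at most a fraction $(t/\tau)^{\underline r-1}$ of the total decline in the optimal marginal values, where $\underline r$ is the smallest capacity (Proposition 3). We use this to show that an LP with $O(\epsilon^{-2}\log(1/\epsilon))$ aggregated periods is within a factor $1+4\epsilon/\underline r$ of $wAR$ (Proposition 4). Both statements also hold for $AF$ under any choice model.

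4. The level-1 hierarchical relaxation of [8] is NP-hard with two resources, four products and nonstationary demand (Proposition 5). Its feasible region is not convex, so the ellipsoid argument in [8] does not apply to it.

The first two results concern high accuracy and use instances with very small arrival rates. The third shows that high accuracy is necessary for such results. They do not exclude a small LP that gives some other valid bound tighter than $wAR$.

We discuss earlier work in §2 and give definitions in §3. In §4 we construct instances whose optimal solutions are forced to be nearly periodic, and in §5 we derive the lower bounds from them. §6 treats aggregation and §7 the hierarchical relaxation.

## 2 Literature review

Adelman [1] introduces the affine relaxation for independent demand. Tong and Topaloglu [16] and Vossen and Zhang [19] give reduced formulations, which keep a set of variables for every period. The work closest to §6 is Vossen and Zhang [18], who aggregate periods and refine the aggregation as needed. They also prove that the sum of the marginal values is concave in time, which corresponds to the factor $t/\tau$ in place of our $(t/\tau)^{\underline r-1}$. Kunnumkal and Talluri [9] show that $CDLP$ is within a factor $1+1/\underline r$ of $AF$. Proposition 4 reduces this error by any constant factor at a size independent of the horizon. We know of no earlier superpolynomial size bound or hardness result for $wAR$.

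Our size bound uses the factorization method of Yannakakis [20], in the approximate form of Braun, Fiorini, Pokutta, and Steurer [2]. The matrix we factor is a shifted submatrix of the unique disjointness matrix of Fiorini, Massar, Pokutta, Tiwary, and de Wolf [4], and we analyze it with Fiorini's hyperplane separation bound (see Rothvoss [14]). Kwan, Sauermann, and Zhao [10] show that a polytope of small dimension can need almost as many inequalities as it has vertices. Lemma 3 is a statement of that kind, with a different matrix and proof.

Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [15], and Orlin [12] studies the hardness of optimization problems with periodic data. Building linear equations from additions and halvings is also a known device; see Průša and Werner [13]. Our main task is to make the constraints of $wAR$ store information and count periods when no data change over time.

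## 3 Problem formulation

### 3.1 The weak affine relaxation

We follow the notation of [8]. Product $j\in\mathcal J$ has fare $f_j\ge0$ and MNL weight $w_j>0$, and uses a nonempty set of resources $\mathcal I_j$. The no-purchase weight is 1. Resource $i$ has integer capacity $r_i\ge1$ and is used by a nonempty set of products $\mathcal J_i$. In each of $\tau$ periods a customer arrives with probability $\lambda$. Until §7, neither $\lambda$ nor the weights depend on time.

Let $x_{j,t}$ be the sales rate of product $j$ in period $t$, and write $x_t(A)=\sum_{j\in A}x_{j,t}$. In the program $dwAR$ of [8, §6.3] we may set $x_{0,t}=1-x_t(\mathcal J)$ and $\rho_{i,t}=x_{0,t}-\max_{j\in\mathcal J_i}x_{j,t}/w_j$. Thus $V^{wAR}(f)$ is the maximum of $\lambda\sum_t\sum_jf_jx_{j,t}$ over $x\ge0$ satisfying

$$\frac{x_{j,t}}{w_j}+x_t(\mathcal J)\le1\qquad\forall j,t,\tag{1}$$

$$\frac{x_{j,t}}{w_j}+x_t(\mathcal J_i)+\lambda\sum_{s<t}x_s(\mathcal J_i)\le r_i\qquad\forall i,\ j\in\mathcal J_i,\ t.\tag{2}$$

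### 3.2 Formulations

Fix all data except the fares. An *$\epsilon$-formulation* of $wAR$ is a polyhedron $P$, of any dimension, together with an affine map $\pi$ into $\mathbb R^{\mathcal J}$ such that

$$V^{wAR}(f)\le\max_{y\in P}f\cdot\pi(y)\le(1+\epsilon)V^{wAR}(f)\qquad\forall f\ge0.$$

Its *size* is the number of inequalities describing $P$. Equations are not counted, and $P$ need not be efficiently constructible. By duality, the definition also covers minimization problems with the fares on the right-hand side. Constraints (1)–(2) give a 0-formulation of size $O(\tau\sum_j|\mathcal I_j|)$.

## 4 Periodic solutions of the weak affine relaxation

Let $\mathcal M$ be a nonempty finite set of integers greater than 1, and let $T\ge1$. Let $U$ be a power of two with

$$U\ge\max\Big\{T,\ \sum_{m\in\mathcal M}m,\ U_0\Big\},$$

where $U_0$ is a sufficiently large absolute constant. We call $g$ *admissible* if it is given as $g(t)=\sum_{m\in\mathcal M}g_m(t\bmod m)$, where each $g_m$ takes integer values in $[-U,U]$.

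**Lemma 1.** *There is a stationary single-segment instance with unit capacities, $\tau=T+1$, and $O(\log U\sum_m m)$ products and resources, with the following properties. There are numbers $\kappa>0$ and $0\le V^0\le U^{C_0}\kappa$, where $C_0\geq 1$ is an absolute constant, and for every admissible $g$ there is an integer fare vector $f^g\ge0$, such that:*

*(a) for every $\theta\in[0,1]^T$, some feasible solution $x^\theta$, independent of $g$, earns $V^0+\kappa\sum_{t=1}^T\theta_tg(t)$ under $f^g$;*

*(b) $V^{wAR}(f^g)\le V^0+\kappa\sum_{t=1}^Tg(t)^++\kappa U^{-3}$.*

*The arrival rate, weights and fares have $O(\log U)$ bits each. The instance, $\kappa$ and $f^g$ can be computed in time polynomial in $\log U$ and $\sum_m m$.*

The rest of this section proves the lemma. Some resources impose linear equations on the sales rates within a period, and others make one product record the cumulative sales of another. Together they form a counter modulo $m$ for each $m\in\mathcal M$. The fares make any departure from this behavior unprofitable.

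### 4.1 The network

In this section we number the periods $0,\dots,T$. Set

$$\eta=U^{-2},\qquad\nu=U^{-8},\qquad\lambda=U^{-10},\qquad\omega=U^{-11},\qquad w=U^{-14}.$$

For a sequence $y$, let $(Ly)_t=y_t+\lambda\sum_{s<t}y_s$. Define sequences $z$ and $a$ recursively by

$$z_t+(1+\omega)(Lz)_t=1\quad(t\ge0),\tag{3}$$

$$a_0=0,\qquad\frac{a_t}{w}+\big(L(z+2a)\big)_t=1\quad(t\ge1).\tag{4}$$

Then $z_0=1/(2+\omega)$ and $z_{t+1}=\big(1-\lambda\frac{1+\omega}{2+\omega}\big)z_t$, so $1/3\le z_t\le1/2$. Induction gives $w/4\le a_t\le w$ for $t\ge1$. Subtracting consecutive equations in (4) gives $|a_{t+1}-a_t|\le\lambda w$ for $t\ge1$, and hence

$$\sum_{t=1}^{T-1}|a_{t+1}-a_t|\le\nu a_1/3.\tag{5}$$

Products 1 and 2 have weights $1$ and $\omega$. All other products are called *small*. Small product 5 has weight $2w$, and the others have weight $w$. We describe each resource by the set of products that use it. The *drive resource* is $\{1,2\}$ and the *clock resource* is $\{1,3,4\}$.

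For every $m\in\mathcal M$ and $k\in\mathbb Z_m$, introduce small products $v_{m,k},\sigma_{m,k},u_{m,k},p_{m,k},o_{m,k},o'_{m,k}$ and the *memory resource*

$$\{1,\ 5,\ p_{m,k},\ u_{m,k},\ v_{m,k}\}.$$

Introduce one more small product $e$. We use the names of these products for their sales rates too, and omit indices that are clear from the context. We want the following equations to hold in every period and for every $m$:

$$x_5=a,\qquad p_k+u_k=a,\qquad u_k=wv_k+w\lambda\sigma_k,\tag{6}$$

$$v_k+\sigma_k=\sigma_{k-1}+\eta\big(\nu+\mathbb 1_{[k=1]}\big)a,\tag{7}$$

$$o_k+o'_k=v_k,\qquad\sum_ko_k=e.\tag{8}$$

We reduce (6)–(8) to equations of the form $x(A)=a$ by adding auxiliary small products.

- In (7), replace $a$ by $x_5$.
- To halve a rate $y$, add products $y',y''$ with $y=y'+y''$ and $y'=y''$. Multiplication by $w$, $w\lambda$, $\eta$ or $\eta\nu$ takes $O(\log U)$ halvings.
- Replace each remaining equation $x(A)=x(B)$ by $x(A\cup\{j\})=a$ and $x(B\cup\{j\})=a$, where $j$ is a new slack product.

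If all the resulting equations hold within an error $\Delta$, then (6)–(8) hold within $O(\Delta)$. For each resulting equation $x(A)=a$, add the *equation resource* $\{1,3\}\cup A$.

This completes the network. Every resource is used by product 1, and every product other than $1,\dots,4$ lies in some set $A$. There are $O(\log U\sum_m m)\le U^2$ products and resources.

### 4.2 The solutions $x^\theta$

Define $\bar v$ and $\bar\sigma$ by (7) together with $\bar\sigma_{k,t}=\sum_{s<t}\bar v_{k,s}$. Put $b=\eta a_1$ and $\xi_{k,t}=\bar v_{k,t}-\eta\nu a_t$. Then $\xi_{k,1}=b\mathbb 1_{[k=1]}$, and subtracting consecutive equations in (7) gives

$$\xi_{k,t+1}=\xi_{k-1,t}+\eta\mathbb 1_{[k=1]}(a_{t+1}-a_t).$$

So a pulse of height $b$ travels around $\mathbb Z_m$, with an accumulated error of at most $\nu b/3$ by (5). Since $\eta\nu a_t$ lies between $2\nu b/3$ and $4\nu b/3$, we obtain

$$0\le\bar v_{m,k,t}-b\,\mathbb 1_{[t\equiv k\ (\mathrm{mod}\ m)]}\le2\nu b\qquad(1\le t\le T).\tag{9}$$

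We now define $x^\theta$. Take $x_1=z$, $x_2=\omega z$, $x_3=x_4=x_5=a$, $v=\bar v$ and $\sigma=\bar\sigma$. No small product is sold in period 0. For $t\ge1$, take $e_t=\theta_tb$ and $o_{m,k,t}=\theta_tb\,\mathbb 1_{[t\equiv k\ (\mathrm{mod}\ m)]}$. The equations determine all other rates.

By (9), we have $o\le v$, and both $v+\sigma$ and $u$ are at most $a/2$. Consequently every small product, including the auxiliary ones, has a rate in $[0,a_t]$. Their total rate is at most $U^2w\le\omega z_t$.

We check feasibility. In period 0, constraints (1) and (2) follow from (3). For $t\ge1$, constraint (2) holds for the following reasons.

- At the drive resource it is (3). This implies the constraint for product 1 at every other resource, because the small products sell no more in total than product 2.
- At the clock and equation resources, the constraint for product 3 is (4). No other small product has a larger ratio $x_j/w_j$.
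- At a memory resource, (6) gives $u=wLv$ and $x_5+p+u+v=2a+v$. The constraint for $p$ is therefore again (4). Products $5$, $u$ and $v$ have ratios at most $a/(2w)\le p/w$.

Since product 1 uses every resource, (2) implies $x_{j,t}/w_j+z_t+\lambda z_0\le1$ for $t\ge1$. Also $x_t(\mathcal J)\le(1+2\omega)z_t\le z_t+\lambda z_0$. Hence (1) holds.

### 4.3 The fares

Fares act only on total sales over the horizon. The next lemma lets a total control every period.

**Lemma 2.** *Let $0\le\mu\le1/(2\tau)$ and $\Delta\ge0$. If $\phi_t+\mu\sum_{s<t}\phi_s\ge-\Delta$ for $t=0,\dots,T$, then $\max_t|\phi_t|\le2\sum_t\phi_t+3\tau\Delta$.*

Proof

Let $\psi_t=\phi_t+\mu\sum_{s<t}\phi_s$. Then $\sum_{s\le t}\phi_s=\sum_{s\le t}(1-\mu)^{t-s}\psi_s$, and these coefficients lie in $[1/2,1]$. It follows that $|\phi_t|\le\sum_s|\psi_s|$ and that $\sum_t\phi_t\ge\frac12\sum_t|\psi_t|-\frac32\tau\Delta$. □

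A *penalty* is an affine function $\Delta(x)$ of the totals $\sum_tx_{j,t}$ that is nonnegative at every feasible $x$ and zero at every $x^\theta$. We require its linear coefficients to be integers of magnitude $U^{O(1)}$. Relative to a penalty $\Delta$, write $X\lesssim Y$ if $X\le Y+U^{O(1)}\Delta(x)$ for all feasible $x$. Write $X\approx Y$ if this holds in both directions.

We construct penalties $\Delta_1\le\Delta_2\le\Delta_3\le\Delta_4$, and the notation always refers to the latest one. All exponents are absolute constants, and each multiplier $U^{O(1)}$ in a definition is a fixed, sufficiently large power of $U$.

*(i) The drive resource.* Let $\phi=(1+\omega)z-x_1-x_2$. By (2) and (3),

$$x_1-z\le L\phi,\qquad x_2-\omega z\le\omega L\phi.$$

Adding these gives $\phi+(1+\omega)L\phi\ge0$. After division by $2+\omega$, Lemma 2 shows that $\Delta_1=\sum_t\phi_t$ is a penalty and that $\phi\approx0$. The two displayed left-hand sides are then $\lesssim0$ and sum to $-\phi$. So $x_1\approx z$ and $x_2\approx\omega z$. Constraint (1) for product 1 in period 0 now gives $x_{j,0}\approx0$ for every small product $j$.

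In the next three steps we derive inequalities from (4) for $t\ge1$. They also hold for $t=0$, where both sides are $\approx0$.

*(ii) The clock resource.* Let $\phi=2a-x_3-x_4$. By (2) and (4), $x_j-a\lesssim wL\phi$ for $j=3,4$. Thus $\phi+2wL\phi\gtrsim0$. By Lemma 2,

$$\Delta_2=\sum_t\phi_t+U^{O(1)}\Delta_1$$

is a penalty for which $\phi\approx0$. As in (i), it follows that $x_3\approx x_4\approx a$.

*(iii) The equation resources.* The constraint for product 3 at $\{1,3\}\cup A$ gives $L(a-x(A))\gtrsim0$. Applying Lemma 2 to each $A$, we find that

$$\Delta_3=\sum_A\sum_t\big(a_t-x_t(A)\big)+U^{O(1)}\Delta_2$$

is a penalty for which $x(A)\approx a$. Hence (6)–(8) hold with $\approx$ in place of equality. Note that every product has coefficient at most $-1$ in $\Delta_3$.

*(iv) The memory resources.* By (4) and (6), the constraint for $p_k$ gives $Lv_k\lesssim u_k/w\approx v_k+\lambda\sigma_k$. Therefore

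$$\phi_{m,k,t}:=\sigma_{m,k,t}-\sum_{s<t}v_{m,k,s}\gtrsim0.$$

Summing (7) over $k$ cancels the terms in $\sigma$ and shows that $\sum_kv_{m,k,t}\approx\sum_k\bar v_{m,k,t}$. Hence $\sum_{m,k,t}\phi_{m,k,t}\approx\sum_{m,k,t}(\sigma_{m,k,t}-\bar\sigma_{m,k,t})$. It follows that

$$\Delta_4=\sum_{m,k,t}(\sigma_{m,k,t}-\bar\sigma_{m,k,t})+U^{O(1)}\Delta_3$$

is a penalty for which every $\phi_{m,k,t}\approx0$. Now (7) yields

$$\sigma_{k,t+1}\approx\sigma_{k-1,t}+\eta\big(\nu+\mathbb 1_{[k=1]}\big)a_t,$$

and $\bar\sigma$ satisfies this recursion exactly. The recursion only permutes earlier errors, so over $T\le U$ steps they add up and are not amplified. We conclude that $\sigma\approx\bar\sigma$, and then $v\approx\bar v$ by (7).

*(v) The objective.* For admissible $g$, let $\Gamma(x)=\sum_{t,m,k}g_m(k)\,o_{m,k,t}$. For $t\ge1$, (8) and (9) give $e_t\lesssim b+2U\nu b$, and $o_{m,k,t}\lesssim2\nu b$ whenever $k\not\equiv t\pmod m$. Using $\sum_ko_{m,k,t}\approx e_t$ and $|g(t)|\le U^2$, we get

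$$\sum_{m,k}g_m(k)\,o_{m,k,t}\lesssim g(t)e_t+4U^2\nu b\lesssim b\,g(t)^++6U^3\nu b.$$

The contribution of period 0 is $\approx0$, and $6U^4\nu\le U^{-3}$. So there is a penalty $\Delta$, independent of $g$, such that every feasible $x$ satisfies

$$\Gamma(x)-\Delta(x)\le b\sum_{t=1}^Tg(t)^++bU^{-3}.\tag{10}$$

By adding a multiple $U^{O(1)}\Delta_3$, we may assume that every linear coefficient of $\Delta$ is at most $-U$.

Let $f^g\ge0$ be the vector of linear coefficients of $\Gamma-\Delta$. The revenue of $x$ under $f^g$ is $V^0+\lambda(\Gamma(x)-\Delta(x))$, where $V^0$ is $\lambda$ times the constant term of $\Delta$. Put $\kappa=\lambda b$. Part (a) of Lemma 1 follows from $\Delta(x^\theta)=0$, and part (b) from (10). Taking $\theta=0$ shows that $0\le V^0\le U^{O(1)}$, while $\kappa\ge U^{-27}$. The network and the linear coefficients are explicit, and $\kappa$ is determined by $z_0$ and $z_1$, which gives the running time. This proves Lemma 1. □

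## 5 Lower bounds for the weak affine relaxation

### 5.1 Size of formulations

A *sunflower* is a family of sets whose pairwise intersections are all equal. Erdős and Rado [3] prove that any family of more than $n!\,k^n$ distinct $n$-element sets contains a sunflower with $k+1$ members.

**Lemma 3.** *Let $\mathcal F$ be a family of $T$ distinct $n$-element subsets of a finite set $\Omega$, where $n\ge2$, and let $0\le\rho\le1/(8T)$. Suppose that the matrix*

$$M(Y,X)=(|Y\cap X|-1)^2+\rho\qquad(Y\subseteq\Omega,\ X\in\mathcal F)$$

*is a sum of $H$ nonnegative matrices of rank at most one. Then $H\ge T/(3n)^{4n}$.*

Proof

Let $Y$ contain each element of $\Omega$ independently with probability $1/n$. For a matrix $N$, define

$$\Lambda(N)=\mathbb E_Y\sum_{X\in\mathcal F}\Big(\mathbb 1_{[|Y\cap X|=0]}-T\,\mathbb 1_{[|Y\cap X|=1]}\Big)N(Y,X).$$

Since $(1-1/n)^n\ge1/4$, we have $\Lambda(M)\ge T/4-T^2\rho\ge T/8$.

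Next let $N$ be the indicator of a rectangle $\mathcal A\times\mathcal B$. A row $Y$ that meets some member of $\mathcal B$ exactly once contributes at most zero. Therefore $\Lambda(N)\le\sum_{X\in\mathcal B}P_X$, where $P_X$ is the probability that $Y$ misses $X$ and meets no member of $\mathcal B$ exactly once.

Suppose that the largest sunflower in $\mathcal B$ containing $X$ has $k$ members. For its other members $X'$, the sets $X'\setminus X$ are nonempty and disjoint. Given that $Y$ misses $X$, each of these sets is met exactly once with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{3n}$, independently of the others. So $P_X\le(1-\frac1{3n})^{k-1}$. By the theorem of Erdős and Rado, at most $n!\,k^n$ members of $\mathcal B$ have this value of $k$. Using $k^n\le n!\binom{k+n-1}{n}$, we obtain

$$\Lambda(N)\le n!\sum_{k\ge1}k^n\Big(1-\frac1{3n}\Big)^{k-1}\le(n!)^2(3n)^{n+1}.$$

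Each rank-one summand of $M$ has entries at most $n^2$. Decomposing its two factors into level sets writes it as a nonnegative combination of rectangles with total weight at most $n^2$. Hence $T\le8Hn^2(n!)^2(3n)^{n+1}\le H(3n)^{4n}$. □

**Proposition 1.** *There is an absolute constant $C$ such that the following holds for every $\delta\in(0,1)$. For arbitrarily large $\tau$, there are stationary single-segment MNL instances with unit capacities and $(\log\tau)^{O(1/\delta)}$ products and resources on which every $\tau^{-C}$-formulation of $wAR$ has size at least $\tau^{1-\delta}$. If $\tau^\delta$ products and resources are allowed, the lower bound improves to $c_\delta\tau$ for some $c_\delta>0$.*

Proof

Choose distinct primes $q_1,\dots,q_n\in[q,2q]$, with $n\ge3$. Let $T=\prod_lq_l$ and $\mathcal M=\{q_lq_{l'}:l<l'\}$. For large $T$ we can apply Lemma 1 with $U\le T^2$. Set $C=2C_0+6$ and $\epsilon=\tau^{-C}\le U^{-C_0-3}$.

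Let $\Omega$ be the disjoint union of the sets $\mathbb Z_{q_l}$, and let $X_t\subseteq\Omega$ consist of the $n$ residues of $t$. By the Chinese remainder theorem, $X_1,\dots,X_T$ are distinct. For $Y\subseteq\Omega$, let $\chi_l(t)$ indicate that $Y$ contains the residue of $t$ modulo $q_l$. The function

$$g_Y(t)=-(|Y\cap X_t|-1)^2=-1+\sum_l\chi_l(t)-2\sum_{l<l'}\chi_l(t)\chi_{l'}(t)$$

is admissible and nonpositive. Write $f^Y$ for its fare vector.

Let $(P,\pi)$ be an $\epsilon$-formulation of size $H$, and put $B=(1+\epsilon)(V^0+\kappa U^{-3})$. By Lemma 1(b), the affine function $B-f^Y\cdot\pi(y)$ is nonnegative on $P$. By Farkas' lemma, it equals on $P$ a nonnegative constant plus a nonnegative combination of the slacks of the $H$ inequalities.

Let $s^t=\lambda\sum_{t'}x^\theta_{t'}$ be the vector of total sales when $\theta$ is the $t$th unit vector. This vector lies in the polyhedron $\pi(P)-\mathbb R_+^{\mathcal J}$. Otherwise, a separating hyperplane would give fares $f\ge0$ at which the formulation falls below $V^{wAR}(f)$. Write $s^t=\pi(y^t)-d^t$ with $y^t\in P$ and $d^t\ge0$. Then the matrix with entries

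$$B-f^Y\cdot s^t=\big(B-f^Y\cdot\pi(y^t)\big)+f^Y\cdot d^t$$

is a sum of $H+1+|\mathcal J|$ nonnegative matrices of rank at most one. By Lemma 1(a), its entries are $\kappa[(|Y\cap X_t|-1)^2+\rho]$, where

$$\rho=\epsilon V^0/\kappa+(1+\epsilon)U^{-3}\le3U^{-3}\le1/(8T).$$

Lemma 3 gives

$$H\ge T/(3n)^{4n}-|\mathcal J|-1.$$

The numbers of products and resources are $O(n^2q^2\log T)$.

For the first statement, let $n$ grow and take $q=(3n)^{\lceil8/\delta\rceil}$. The prime number theorem supplies the primes. We have $(3n)^{4n}\le T^{\delta/2}$ and $n\le\log_2T$, which gives both claimed bounds. For the second statement, fix $n>4/\delta$ and let $q$ grow, so that $q^2\le T^{\delta/2}$. □

On the first family of instances, the formulation of [8] has size $\tau\,\mathrm{polylog}(\tau)$. Its exponent of $\tau$ therefore cannot be improved.

### 5.2 Tractability

**Proposition 2.** *For stationary single-segment MNL instances with unit capacities and $\tau$ written in binary, computing $V^{wAR}$ within relative error $\tau^{-C}$ is #P-hard under polynomial-time Turing reductions.*

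Proof

We reduce from counting the independent sets of a graph. This is equivalent to counting the solutions of a monotone 2-CNF formula, which is #P-complete (Valiant [17]).

Let the graph have vertices $1,\dots,n$, with $n$ large, and edge set $E$. Let $q_1,\dots,q_n$ be the first $n$ primes, let $T=\prod_lq_l$, and define

$$g(t)=1-\sum_l\mathbb 1_{[t\bmod q_l\notin\{0,1\}]}-\sum_{\{l,l'\}\in E}\mathbb 1_{[t\equiv1\ (\mathrm{mod}\ q_lq_{l'})]}.$$

By the Chinese remainder theorem, $\sum_{t=1}^Tg(t)^+$ is the number of independent sets. Both $\log T$ and the sum of the moduli are polynomial in $n$. So the instance of Lemma 1, with $U\le T^2$, can be built in polynomial time.

Let $f^0$ be the fare vector of the zero function. Parts (a) and (b) of the lemma imply

$$\left|\frac{V^{wAR}(f^g)-V^{wAR}(f^0)}{\kappa}-\sum_{t=1}^Tg(t)^+\right|\le U^{-3}.$$

Both values are at most $(U^{C_0}+2U)\kappa$. Estimates with relative error $\tau^{-C}\le U^{-C_0-3}$ therefore determine the count by rounding. □

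## 6 Approximations independent of the horizon

We now show that the horizon can be removed at any fixed accuracy. The argument uses stationarity but not the MNL model.

### 6.1 Preliminaries

Let $\mathcal Q$ be a polytope of triples $(R,c,q)$ that contains the origin, where $R$ is a scalar and the vectors $c,q$ satisfy $0\le c_i\le q_i\le1$. We interpret the entries as the revenue, the resource consumption and the degree to which each resource is open in one period. Consider

$$Z(\tau)=\max\Big\{\sum_{t=1}^\tau R_t\ :\ (R_t,c_t,q_t)\in\mathcal Q,\quad q_t\le y_t:=r-\sum_{s<t}c_s\quad\forall t\Big\}.\tag{11}$$

We obtain $wAR$ by taking $R=\lambda f\cdot x$, $c_i=\lambda x(\mathcal J_i)$ and $\max_{j\in\mathcal J_i}x_j/w_j+x(\mathcal J_i)\le q_i\le1$, where $x\ge0$ satisfies (1). We obtain $AF$ for any choice model, in the form $dRAF$ of [8], by taking the convex hull of the triples of all offer sets, with $q_i$ indicating that the set uses resource $i$.

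Write $V_t=\sum_{s\ge t}\gamma_s$ for the vector of marginal values. The dual of (11) minimizes $\sum_t\beta_t+r\cdot V_1$ over $\beta$ and $\gamma\ge0$, subject to

$$\beta_t+\gamma_t\cdot q+V_{t+1}\cdot c\ge R\qquad\forall t,\ (R,c,q)\in\mathcal Q.\tag{12}$$

In particular $\beta_t\ge0$. If $(\beta,\gamma)$ is optimal, summing (12) shows that every sequence of triples in $\mathcal Q$ satisfies

$$\sum_tR_t\le Z(\tau)+\sum_t\gamma_t\cdot(q_t-y_t).\tag{13}$$

**Lemma 4.** *If $\tau'\ge\tau$, then $Z(\tau')\le(\tau'/\tau)Z(\tau)$.*

Proof

View an optimal solution for $\tau'$ periods as a step function on $[0,\tau')$, and let $y(s)=r-\int_0^sc$. Divide this range into $\tau$ intervals of length $\tau'/\tau$, and use the average triple in each interval as one new period.

We have $q(s)\le y(\lfloor s\rfloor)$. The right-hand side is nonincreasing, and its average over $[s_0,s_0+1)$ is $y(s_0)$. So the average of $q$ over the interval starting at $s_0$ is at most $y(s_0)$. The new periods before that interval consume $(\tau/\tau')(r-y(s_0))\le r-y(s_0)$. The new solution is thus feasible, and it earns $(\tau/\tau')Z(\tau')$. □

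### 6.2 Marginal values of capacity

Let $\underline r=\min_ir_i$. The next result accounts for the pattern reported in [8, Figure 2].

**Proposition 3.** *Every optimal dual solution of the stationary program (11) satisfies*

$$\sum_i(V_{i,1}-V_{i,t+1})\le\Big(\frac t\tau\Big)^{\underline r-1}\sum_iV_{i,1}\qquad(1\le t\le\tau).$$

Proof

Fix an optimal primal solution. By complementary slackness, (12) is tight at $(R_t,c_t,q_t)$, and $\gamma_{i,t}>0$ implies $y_{i,t}=q_{i,t}\le1$. Also $y_{t+1}\ge q_t-c_t\ge0$. Thus

$$F_t:=R_t-V_t\cdot c_t=\beta_t+\gamma_t\cdot y_{t+1}\ge\beta_t.$$

Applying (12) for period $t$ to the triple of period $t+1$ gives $F_{t+1}\le\beta_t+\gamma_t\cdot q_{t+1}\le F_t$. Applying it to the triple of a period $s\le t$ then gives

$$\sum_i\gamma_{i,t}\ge\gamma_t\cdot q_s\ge F_s-\beta_t+(V_s-V_{t+1})\cdot c_s\ge(V_s-V_{t+1})\cdot c_s.$$

Let $G_t=\sum_{s\le t}\sum_i\gamma_{i,s}$. Summing over $s=1,\dots,t$ and exchanging the order of summation, we obtain

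$$t\,(G_t-G_{t-1})\ge\sum_{s\le t}\gamma_s\cdot(r-y_{s+1})\ge(\underline r-1)G_t.$$

The last step holds because $y_{i,s+1}\le1$ whenever $\gamma_{i,s}>0$. Hence

$$G_{t-1}\le\Big(1-\frac{\underline r-1}{t}\Big)G_t\le\Big(\frac{t-1}{t}\Big)^{\underline r-1}G_t\qquad(t\ge2).$$

Iterating gives $G_t\le(t/\tau)^{\underline r-1}G_\tau$, which is the claim. □

For example, if every resource has at least 21 units, then less than 1.2% of the total decline occurs in the first four fifths of the horizon, whatever the network, fares and load factor.

### 6.3 Aggregating periods

Partition the horizon into consecutive blocks of lengths $n_1,\dots,n_K$, and define

$$Z^K=\max\Big\{\sum_kn_kR_k\ :\ (R_k,c_k,q_k)\in\mathcal Q,\quad q_k+\sum_{l<k}n_lc_l\le r\ \ \forall k,\quad\sum_kn_kc_k\le r\Big\}.$$

For $wAR$ and $AF$, the last constraint ensures that $Z^K\le V^{CDLP}$.

**Proposition 4.** *For every $\epsilon\in(0,1/2]$ there is a partition into $K\le3+4\epsilon^{-2}\ln(1/\epsilon)$ blocks, depending only on $\tau$, $\underline r$ and $\epsilon$, for which the stationary program (11) satisfies*

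$$Z(\tau)\le Z^K\le(1+4\epsilon/\underline r)\,Z(\tau).$$

Proof

Averaging a solution of (11) within each block proves the first inequality for any partition. For the second, set

$$\ell=\min\Big\{\tau,\Big\lceil\frac{4\tau\ln(1/\epsilon)}{\underline r}\Big\rceil\Big\},\qquad h=\Big\lfloor\frac{\epsilon^2\tau}{\underline r}\Big\rfloor+1,\qquad d=\Big\lfloor\frac{\epsilon\tau}{\underline r}\Big\rfloor+1.$$

Make the first $\tau-\ell$ periods one block, and divide the rest into $\lceil\ell/h\rceil$ blocks of length at most $h$.

Expand an optimal block solution into a sequence of $\tau$ triples. Within a block, the violation $(q_{i,t}-y_{i,t})^+$ is zero in the first period. In later periods it is at most the decrease of $\min\{y_{i,t},1\}$ over the block. So for each resource, the violations in the last $\ell$ periods sum to at most $h-1$. Each violation in the initial block is at most 1.

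Delay the sequence by $0,1,\dots,d-1$ periods, padding with zero triples, and average the $d$ results. The new sequence has $\tau'=\tau+d-1\le(1+\epsilon/\underline r)\tau$ periods and revenue $Z^K$. In each period, the last $\ell$ original periods contribute a violation of at most $(h-1)/d\le\epsilon$. The initial block contributes at most 1, and only in periods up to $\tau'-\ell$.

Take an optimal dual solution for $\tau'$ periods and define $G_t$ as above. Since $\beta\ge0$, we have $\underline rG_{\tau'}\le Z(\tau')$. If the initial block is nonempty, then $\underline r\ge2$, and Proposition 3 gives

$$G_{\tau'-\ell}\le\exp\big(-\ell\underline r/(4\tau)\big)G_{\tau'}\le\epsilon G_{\tau'}.$$

In either case, (13) and Lemma 4 yield

$$Z^K\le Z(\tau')+2\epsilon G_{\tau'}\le(1+2\epsilon/\underline r)(1+\epsilon/\underline r)Z(\tau)\le(1+4\epsilon/\underline r)Z(\tau).$$

□

Thus $wAR$ has $\epsilon$-formulations of size polynomial in $1/\epsilon$ and the size of the network. By Proposition 1, the dependence on $1/\epsilon$ cannot be reduced to $(1/\epsilon)^{o(1)}$. We have not determined the best exponent.

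## 7 Extension to the hierarchical affine relaxation

Kunnumkal and Talluri [8, §7.2] tighten $wAR$ by a relaxation $hAR$. We allow time-dependent arrival rates and weights, as they do in their §3.1. Then $hAR$ minimizes $\sum_t\beta_t+r\cdot V_1$ over $\beta$ and $\gamma\ge0$, subject to

$$(1+w_t(S))\beta_t+\gamma_t(\mathcal I_S)+w_t(S)\max_{j\in S}\gamma_t(\mathcal I_j)\ge\lambda_t\sum_{j\in S}w_{j,t}\big(f_j-V_{t+1}(\mathcal I_j)\big)\tag{14}$$

for all $t$ and $S\subseteq\mathcal J$. Here $\mathcal I_S=\bigcup_{j\in S}\mathcal I_j$, a set argument denotes a sum, and $S=\emptyset$ gives $\beta_t\ge0$.

They show that a violated constraint can be found in polynomial time, and infer that the ellipsoid method solves $hAR$. However, the maximum appears on the larger side of (14), so the feasible region need not be convex.

**Proposition 5.** *Computing $V^{hAR}$ is NP-hard for a single MNL segment with nonstationary arrival rates and weights, even with four products, two resources of unit capacity and all periods listed explicitly.*

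Proof

We reduce from the NP-complete partition problem (Karp [7]). Given positive integers $s_3,\dots,s_\tau$ with sum $2B$, it asks whether some of them sum to $B$.

Each resource $i\in\{1,2\}$ has a low-fare product with fare $B$ and a high-fare product with fare $F=200B^2$. In period $i\in\{1,2\}$ the arrival rate is 1, and the low-fare product of resource $i$ has weight 1. In period $t\ge3$ the arrival rate is $6s_t/F$, and both high-fare products have weight 1. All other weights are zero. Constraints for sets containing a product of weight zero are redundant.

Apart from $\beta\ge0$, the constraints of the first two periods are $\beta_i+\gamma_{i,i}\ge(B-V_{i,i+1})/2$. For $t\ge3$, let $\gamma_t^{\max}$ and $\gamma_t^{\min}$ be the larger and smaller of $\gamma_{1,t}$ and $\gamma_{2,t}$. Deleting the terms in $V_{t+1}$ strengthens (14) to

$$\beta_t+\gamma_t^{\min}\ge3s_t,\qquad\beta_t+\gamma_t^{\max}+\tfrac13\gamma_t^{\min}\ge4s_t.\tag{15}$$

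Suppose that a partition exists. Assign one part to each resource. For $t\ge3$, set $\beta_t=3s_t$, and set $\gamma_{i,t}=s_t$ for the resource $i$ to which $t$ is assigned. Set all other variables to zero. This is feasible, so $V^{hAR}\le8B$.

Conversely, suppose that a feasible solution has value at most $8B$. Then every $V_{i,t}\le8B$. Raising $\beta_t$ by $8B\lambda_t$ for each $t\ge3$ gives a solution of (15) with value at most $8B+96B^2/F<8B+\frac12$. For this solution, let $E_t=\beta_t+\gamma_{1,t}+\gamma_{2,t}-4s_t$ and $E=\sum_{t\ge3}E_t$. By (15),

$$\gamma_t^{\max}\le s_t+E_t,\qquad0\le\gamma_t^{\min}\le\tfrac32E_t.$$

Assign each $t\ge3$ to a resource with the larger $\gamma_{i,t}$. If no partition exists, some resource $i$ receives integers summing to at most $B-1$, and so $V_{i,3}\le B-1+\frac32E$. The first two periods contribute at least $(B-V_{i,3})/2$ to the objective. The total is therefore at least

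$$8B+E+\tfrac12\big(1-\tfrac32E\big)\ge8B+\tfrac12,$$

a contradiction. □

The inequalities $V^{AF}\le V^{hAR}\le V^{wAR}$ of [8] are unaffected. On the instances above, both outer bounds are LPs of size $O(\tau)$, and the dynamic program has only four states per period.

## 8 Contribution

We have shown that the dependence of the weak affine relaxation on the horizon cannot be removed by reformulation. Even with one stationary MNL segment, reproducing the bound to high accuracy can require an LP of size $\tau^{1-\delta}$, and it is #P-hard when the horizon is written in binary. At fixed accuracy and with stationary demand, a bounded number of aggregated periods is enough, for both the weak affine and the affine relaxation. The hierarchical tightening of $wAR$ is NP-hard at its first level when demand is nonstationary.
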